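# A Short Inductive Proof of the Mixing Bound for Markov Chain Monte Carlo Joint Probabilistic Data Association

Claude

*Autonomous unpublished manuscript*

**Abstract—** Markov chain Monte Carlo data association (MCMCDA) estimates the association probabilities of joint probabilistic data association (JPDA) by a random walk on the matchings between $K$ targets and $N$ observations. Oh and Sastry bounded its mixing time by the canonical path method, assuming a positive false alarm rate and a detection probability strictly between 0 and 1. In this paper, we give a simpler proof for the same algorithm under the same assumptions. It is one induction on the number of vertices, and the induction step uses only the convexity of the square. The proof also lowers the leading factor of their bound from $4R^4K^2N$ to $2RKN$, where $R\ge1$ bounds the ratio by which one association can change the posterior. Their bounds on the number of samples and on the total running time follow.

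## I. INTRODUCTION

A tracker that follows several targets in clutter must decide which observation came from which target. JPDA [1] averages over all feasible assignments, so it needs the posterior probability $\beta_{jk}$ that observation $j$ came from target $k$. Computing these numbers exactly is NP-hard [2].

In [3], Oh and Sastry prove that the MCMCDA algorithm approximates them in polynomial time when the model parameters are fixed. Their main theorem bounds the mixing time of a Markov chain on weighted matchings, and its proof follows Jerrum and Sinclair [4]. Every two matchings are joined by a path that unwinds the alternating paths and cycles of their symmetric difference. The paths through each transition are then encoded injectively by matchings, and the weights are compared in four cases.

Other analyses of chains on matchings have appeared since. In [5], canonical paths are combined with a local-to-global argument. In [6], a relaxation time linear in the number of edges is proved for Glauber dynamics at any fixed common edge weight, using spectral independence and a comparison theorem for field dynamics. In [7], this is strengthened to near-linear mixing by a log-Sobolev inequality, which in that setting is in general a better mixing bound than ours. In [8], a Bochner identity gives a short proof of a spectral gap criterion, which covers matchings on general graphs for edge weights below 1. In [9, Appendix D.1], the Bochner method is extended to every activity for the common independent sets of two matroids, which include bipartite matchings. That argument proves a general curvature criterion, verifies it for a softened measure, and then returns to the original measure.

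The contribution of this paper is a proof that needs no paths, encoding, curvature identity or softened measure. We bound the mean square distance of a function from its mean *on the graph with one vertex deleted*. This is stronger than a bound on the variance, and the stronger statement passes through an induction with no loss in the constant. The whole argument is Lemma 1 in the Appendix, and the proof of the mixing bound relies on no cited result.

Two ingredients are classical. The vertex-deletion recursion, and the idea of treating a graph and its vertex-deleted subgraphs in one induction, come from Heilmann and Lieb [10]. Two levels of that recursion are used together in [11]. Proving a Poincaré inequality by splitting the state space recursively is the method of [12]. We have not found the inequality of Lemma 1, or its proof, in earlier work.

Sections II–IV describe the model, the standard spectral bound and the algorithm. Section V states the results, and Section VI shows that our Poincaré constant is tight within a factor of two. Theorems 2 and 3 are numbered as their counterparts in [3].

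## II. JOINT PROBABILISTIC DATA ASSOCIATION

We need only the association step of JPDA at one scan. Let $U=\{u_1,\dots,u_K\}$ be the targets and $V=\{v_1,\dots,v_N\}$ the observations. The bipartite graph $G=(U,V,E)$ has an edge $uv$ when observation $v$ is validated for target $u$. We assume $E\neq\emptyset$, since otherwise there is nothing to estimate. The feasible joint association events are the matchings of $G$, including the empty one, and they form the set $\Omega$.

Let $\lambda_f>0$ be the false alarm rate, $0<p_d<1$ the detection probability, and $\mathcal N_u(v)>0$ the likelihood of observation $v$ under target $u$. The posterior of $\omega\in\Omega$ is

$$
\pi(\omega)\ \propto\ \lambda_f^{N-|\omega|}\,p_d^{|\omega|}\,(1-p_d)^{K-|\omega|}\prod_{uv\in\omega}\mathcal N_u(v), \tag{1}
$$

and $\beta_{jk}=\pi(\{\omega: u_kv_j\in\omega\})$. The likelihoods are Gaussian in [3], but their form plays no role here.

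Define the weight of an edge, and of any set $A$ of edges, by

$$
w_{uv}=\frac{p_d\,\mathcal N_u(v)}{\lambda_f(1-p_d)},\qquad w(A)=\prod_{e\in A}w_e .
$$

Then $\pi(\omega)=w(\omega)/Z_G$, where $Z_G=\sum_{\omega\in\Omega}w(\omega)$.

## III. MARKOV CHAIN MONTE CARLO

Let $P$ be the transition matrix of a Markov chain on a finite set $\Omega$. Suppose that it is reversible with respect to a positive distribution $\pi$, so that $Q(x,y)=\pi(x)P(x,y)$ is symmetric. Write $\|p-\pi\|=\max_{S\subseteq\Omega}|p(S)-\pi(S)|$ for the total variation distance, and let $\Delta_x(t)=\|P^t(x,\cdot)-\pi\|$. The mixing time from $x$ is

$$
\tau_x(\epsilon)=\min\{t\ge0:\Delta_x(s)\le\epsilon\text{ for all }s\ge t\}.
$$

All logarithms are natural. We use the following standard bound (see, e.g., [13]), which is proved in the Appendix for completeness.

**Theorem 1:** Suppose that $P(x,x)\ge\frac12$ for all $x$. Let $T\ge2$ be such that every $f:\Omega\to\mathbb R$ satisfies the Poincaré inequality

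$$
\operatorname{Var}_\pi f\le T\sum_{\{x,y\}}Q(x,y)\,(f(x)-f(y))^2, \tag{2}
$$

where the sum is over unordered pairs. Then $\tau_x(\epsilon)\le T\left(\frac12\log\pi(x)^{-1}+\log\epsilon^{-1}\right)$ for all $x\in\Omega$ and $0<\epsilon\le1$.

## IV. MCMC DATA ASSOCIATION ALGORITHM

The algorithm is that of [3], whose moves are taken from [4].

**Algorithm 1** (one step of MCMCDA from the matching $\omega$)

1. With probability $\frac12$, stay at $\omega$ and end the step.
2. Choose $e\in E$ uniformly at random and form a proposal $\omega'$.
   - *Deletion:* if $e\in\omega$, let $\omega'=\omega-e$.
   - *Addition:* if neither end of $e$ is matched, let $\omega'=\omega+e$.
   - *Switch:* if exactly one end of $e$ is matched, by the edge $e'$, let $\omega'=\omega+e-e'$.
   - In the remaining case, let $\omega'=\omega$.
3. Move to $\omega'$ with probability $\min\{1,\pi(\omega')/\pi(\omega)\}$, and otherwise stay at $\omega$.

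Call two matchings *adjacent*, written $\omega\sim\omega'$, if their symmetric difference is one edge, or two edges with a common vertex. These are exactly the pairs related by a deletion, an addition or a switch. For such a pair, exactly one choice of $e$ proposes $\omega'$ from $\omega$. Hence

$$
Q(\omega,\omega')=\frac{\min\{w(\omega),w(\omega')\}}{2|E|\,Z_G}\qquad\text{if }\omega\sim\omega', \tag{3}
$$

and $Q$ vanishes on all other pairs of distinct states. In particular, the chain is reversible with respect to $\pi$.

## V. ANALYSIS

We first recall the constants of [3]. Let $\underline L,\bar L>0$ satisfy $\underline L\le\mathcal N_u(v)\le\bar L$ for all $uv\in E$, and put

$$
C=\frac{p_d\bar L}{\lambda_f(1-p_d)},\qquad D=\frac{\lambda_f(1-p_d)}{p_d\underline L},\qquad R=\max\{1,C,D\}.
$$

Let $m_1=\max\{1,\bar L\}$ and $m_2=\min\{1,\underline L\}$. Let $m_3$ and $m_4$ be the maximum and the minimum of $\lambda_f^{N-k}p_d^k(1-p_d)^{K-k}$ over $0\le k\le K$, and let

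$$
m_5(K,N)=K\log\frac{m_1}{m_2}+\log\frac{m_3}{m_4}+\log\big((K+1)!\,N!\big).
$$

We also write $W=\max\{1,\max_{e\in E}w_e\}$, so that $W\le\max\{1,C\}\le R$. The proofs of the next two theorems are in the Appendix.

**Theorem 2:** Let $\lambda_f>0$ and $0<p_d<1$. The chain of Algorithm 1 satisfies (2) with $T=2W|E|$. For all $x\in\Omega$ and $0<\epsilon\le1$,

$$
\tau_x(\epsilon)\ \le\ W|E|\left(\log\pi(x)^{-1}+2\log\epsilon^{-1}\right)\ \le\ 2RKN\left(m_5(K,N)+\log\epsilon^{-1}\right). \tag{4}
$$

*Remark 1:* The bound in [3, Theorem 2] is $4R^4K^2N(m_5(K,N)+\log\epsilon^{-1})$. It exceeds the right side of (4) by the factor $2R^3K$, so it follows from Theorem 2.

**Theorem 3:** Let $0<\epsilon_1,\epsilon_2\le1$ and $0<\eta<\frac12$, and let $p$ be a distribution on $\Omega$ with $\|p-\pi\|\le\epsilon_1\epsilon_2/8$. Draw $s\ge8\epsilon_1^{-2}\epsilon_2^{-1}\log\eta^{-1}$ independent samples from $p$, and let $\hat\beta_{jk}$ be the fraction that contain $u_kv_j$. Then, for each pair $(j,k)$, with probability at least $1-\eta$,

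$$
|\hat\beta_{jk}-\beta_{jk}|\le\epsilon_1\max\{\beta_{jk},\epsilon_2\}. \tag{5}
$$

*Remark 2:* If $\beta_{jk}\ge\epsilon_2$, then (5) says that $(1-\epsilon_1)\beta_{jk}\le\hat\beta_{jk}\le(1+\epsilon_1)\beta_{jk}$. If $\beta_{jk}<\epsilon_2$, it gives $\hat\beta_{jk}\le(1+\epsilon_1)\epsilon_2$. These are the guarantees of [3, Theorem 3]. They are obtained there, also for each pair separately, from $504\epsilon_1^{-2}\epsilon_2^{-1}\lceil\log\eta^{-1}\rceil$ samples.

*Remark 3:* Let $\epsilon_0=\epsilon_1\epsilon_2$, and obtain each sample from a separate run whose length is given by (4) with $\epsilon=\epsilon_0/8$. A step takes $O(1)$ operations if the partner of each vertex is stored. Fix $K$ and the model parameters, as in [3], and let $N\ge2$. The ratio $m_3/m_4$ does not depend on $N$, so $m_5=O(N\log N)$. The total time is therefore

$$
O\!\left(\epsilon_1^{-2}\epsilon_2^{-1}\log\eta^{-1}\;N\,(N\log N+\log\epsilon_0^{-1})\right).
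$$

Since $\epsilon_1^{-2}\epsilon_2^{-1}\le\epsilon_0^{-2}$, this gives the running time announced in [3].

*Remark 4:* With $s\ge3\epsilon_0^{-2}\log(2K/\eta)$ samples, (5) holds for all pairs at once with probability at least $1-\eta$ (see Appendix C). So, for fixed $K$, the running time announced in [3] also suffices for simultaneous accuracy.

## VI. AN EXAMPLE

Let $G$ be a disjoint union of 4-cycles in which every edge has weight $W\ge1$. Let $f=1$ when the first cycle carries one of its two perfect matchings, $f=-1$ when it carries the other, and $f=0$ otherwise. By symmetry, $\operatorname{Var}_\pi f=\pi(f\ne0)$.

From a state with $f\ne0$, the value of $f$ changes only when one of two edges is deleted. This has probability $1/(W|E|)$, and the new value is 0. So the sum in (2) equals $\operatorname{Var}_\pi f/(W|E|)$, and (2) requires $T\ge W|E|$. Hence the value $T=2W|E|$ cannot in general be improved by more than a factor of two.

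## VII. CONCLUSIONS

The mixing bound for MCMCDA follows from one inequality about weighted matchings. Centering a function at its mean on a vertex-deleted graph makes that inequality provable by a direct induction. The resulting Poincaré constant is tight within a factor of two, and it needs no lower bound on the likelihoods.

## VIII. APPENDIX

### A. Proof of Theorem 1

By reversibility, $P$ is self-adjoint on $L^2(\pi)$, and the sum in (2) equals $\langle f,(I-P)f\rangle_\pi$. Since $2P-I$ is a stochastic matrix, $P$ has no negative eigenvalue. So, by (2), its eigenvalues on functions of mean zero lie in $[0,1-1/T]$.

The function $h=\mathbf 1_{\{x\}}/\pi(x)-1$ has mean zero and norm at most $\pi(x)^{-1/2}$. By reversibility, $(P^th)(y)=P^t(x,y)/\pi(y)-1$. Therefore

$$
2\Delta_x(t)=\|P^th\|_{L^1(\pi)}\le\|P^th\|_{L^2(\pi)}\le e^{-t/T}\pi(x)^{-1/2}.
$$

Let $t_0$ be the claimed bound. For every integer $t\ge\lfloor t_0\rfloor$, we get $\Delta_x(t)\le\frac12e^{1/T}\epsilon\le\epsilon$. ∎

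### B. Proof of Theorem 2

For any finite simple graph $G$ with positive edge weights, let $\Omega_G$ be its set of matchings and $Z_G=\sum_{\omega\in\Omega_G}w(\omega)$. Write $\mathbb E_G$ and $\operatorname{Var}_G$ for the mean and variance under the distribution $w(\omega)/Z_G$. For a vertex $u$, the set $\Omega_{G-u}$ consists of the matchings of $G$ that leave $u$ unmatched. So $\mathbb E_{G-u}f$ is defined for any function $f$ on $\Omega_G$. Let

$$
\mathcal E_G(f)=\sum_{\omega\sim\omega'}w(\omega\cup\omega')\,(f(\omega)-f(\omega'))^2,
$$

where the sum is over unordered pairs of adjacent matchings of $G$.

**Lemma 1:** For every such $G$ and every $f:\Omega_G\to\mathbb R$,

$$
Z_G\operatorname{Var}_Gf\le\mathcal E_G(f), \tag{6}
$$

and, for every vertex $u$ of $G$,

$$
Z_G\,\mathbb E_G\big[(f-\mathbb E_{G-u}f)^2\big]\le\mathcal E_G(f). \tag{7}
$$

*Proof:* We use induction on the number of vertices. If there are none, both sides of (6) are zero. Otherwise (7) implies (6), because the mean minimizes the mean square distance. So we fix $u$ and prove (7). Put $H=G-u$ and $a=\mathbb E_Hf$.

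*(i) Split by the partner of $u$.* Let $v$ be a neighbor of $u$. For $\omega\in\Omega_H$, form $\omega^v$ by removing the edge at $v$, if there is one, and adding $uv$. Then $\omega\sim\omega^v$ and $w(\omega\cup\omega^v)=w_{uv}\,w(\omega)$. Define

$$
f_v(\sigma)=f(\sigma+uv)\quad(\sigma\in\Omega_{H-v}),\qquad h_v(\omega)=f(\omega)-f(\omega^v)\quad(\omega\in\Omega_H).
$$

Summing over the neighbors $v$ of $u$, we have

$$
Z_G\,\mathbb E_G[(f-a)^2]=Z_H\operatorname{Var}_Hf+\sum_vw_{uv}\,Z_{H-v}\,\mathbb E_{H-v}[(f_v-a)^2], \tag{8}
$$

$$
\mathcal E_G(f)\ge\mathcal E_H(f)+\sum_vw_{uv}\Big(\mathcal E_{H-v}(f_v)+Z_H\,\mathbb E_H[h_v^2]\Big). \tag{9}
$$

The three kinds of terms in (9) come from the pairs in which both matchings leave $u$ unmatched, the pairs in which both contain $uv$, and the pairs $\{\omega,\omega^v\}$. No pair is counted twice.

We compare (8) and (9) term by term. By induction, $Z_H\operatorname{Var}_Hf\le\mathcal E_H(f)$. Now fix $v$, and write $J=H-v$, $g=f_v$ and $d=\mathbb E_Hh_v$. Consider the convex function

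$$
\phi(t)=Z_J\,\mathbb E_J[(g-t)^2]=Z_J\operatorname{Var}_Jg+Z_J\,(t-\mathbb E_Jg)^2 .
$$

Since $d^2\le\mathbb E_H[h_v^2]$, it remains to show that

$$
\phi(a)\le\mathcal E_J(g)+Z_H\,d^2. \tag{10}
$$

*(ii) Split by the partner of $v$.* In a random matching $\omega$ of $H$, the vertex $v$ is unmatched with probability $q=Z_J/Z_H>0$. It is matched to a neighbor $z$ in $H$ with probability $q_z=w_{vz}Z_{J-z}/Z_H$. Conditionally on these events, the edges of $\omega$ not at $v$ form a random matching of $J$ or of $J-z$, respectively, and $f(\omega^v)$ is the value of $g$ on that matching. Taking means in $f(\omega)=h_v(\omega)+f(\omega^v)$ therefore expresses $a$ as a convex combination:

$$
a=q\Big(\mathbb E_Jg+\frac dq\Big)+\sum_zq_z\,\mathbb E_{J-z}\,g .
$$

The induction hypotheses (6) and (7) for $J$ give

$$
\phi\Big(\mathbb E_Jg+\frac dq\Big)\le\mathcal E_J(g)+\frac{Z_J\,d^2}{q^2},\qquad \phi(\mathbb E_{J-z}\,g)\le\mathcal E_J(g).
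$$

By convexity, $\phi(a)\le\mathcal E_J(g)+Z_Jd^2/q$. Since $Z_J/q=Z_H$, this is (10). ∎

We now apply Lemma 1 to the graph $G$ of Section II. If $\omega\sim\omega'$, then $\omega\cup\omega'$ is obtained from either matching by adding at most one edge. Hence $w(\omega\cup\omega')\le W\min\{w(\omega),w(\omega')\}$. By (6) and (3),

$$
\operatorname{Var}_\pi f\le\frac{\mathcal E_G(f)}{Z_G}\le2W|E|\sum_{\omega\sim\omega'}Q(\omega,\omega')\,(f(\omega)-f(\omega'))^2 .
$$

This is (2) with $T=2W|E|\ge2$, so Theorem 1 gives the first inequality in (4).

For the second, we have $W\le R$ and $|E|\le KN$, and we bound $\pi(x)^{-1}$ as in [3]. For each $0\le k\le\min\{K,N\}$, at most $\binom Kk\frac{N!}{(N-k)!}\le K!\,N!$ matchings have $k$ edges. Thus $|\Omega|\le(K+1)!\,N!$. The right side of (1) always lies between $m_2^Km_4$ and $m_1^Km_3$, so

$$
\pi(x)^{-1}\le|\Omega|\,\frac{m_1^Km_3}{m_2^Km_4}\le e^{m_5(K,N)} .
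$$

This proves Theorem 2. ∎

### C. Proof of Theorem 3

We use the Chernoff bound [14, Theorem 2.1]. It states that the average $\bar X$ of $s$ independent Bernoulli variables of mean $\mu$ satisfies, for $t>0$,

$$
\Pr(|\bar X-\mu|\ge t)\le2\exp\left(-\frac{st^2}{2\mu+2t/3}\right).
$$

Fix $(j,k)$, and let $b=\max\{\beta_{jk},\epsilon_2\}$ and $\mu=p(\{\omega:u_kv_j\in\omega\})$. Then $|\mu-\beta_{jk}|\le\epsilon_1b/8$, and so $\mu\le9b/8$. Take $t=7\epsilon_1b/8$, so that $2\mu+2t/3\le17b/6$. If (5) fails, then $|\hat\beta_{jk}-\mu|\ge t$. This has probability at most

$$
2\exp\left(-\frac{49}{64}\cdot\frac6{17}\,s\epsilon_1^2b\right)\le2\exp\left(-\frac{s\epsilon_1^2\epsilon_2}{4}\right)\le2\eta^2\le\eta .
$$

This proves Theorem 3. ∎

For Remark 4, we use the Dvoretzky–Kiefer–Wolfowitz inequality [15]. It states that the empirical distribution function of $s$ independent copies of a real random variable is everywhere within $t$ of the true one, except with probability at most $2e^{-2st^2}$.

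For each target, apply this with $t=7\epsilon_0/16$ to the index of its partner, taken to be 0 if it has none. The total failure probability is at most $2Ke^{-s\epsilon_0^2/3}\le\eta$. Each $\hat\beta_{jk}$ is a difference of two values of one of these empirical distribution functions. So, outside the failure event, $|\hat\beta_{jk}-\beta_{jk}|\le2t+\epsilon_0/8=\epsilon_0$ for all pairs, which implies (5).

## REFERENCES

[1] Y. Bar-Shalom and T. Fortmann, *Tracking and Data Association*. Academic Press, 1988.

[2] J. Collins and J. Uhlmann, "Efficient gating in data association with multivariate Gaussian distributed states," *IEEE Trans. Aerospace and Electronic Systems*, vol. 28, no. 3, 1992.

[3] S. Oh and S. Sastry, "A polynomial-time approximation algorithm for joint probabilistic data association," in *Proc. American Control Conference*, 2005.

[4] M. Jerrum and A. Sinclair, "The Markov chain Monte Carlo method: An approach to approximate counting and integration," in *Approximation Algorithms for NP-hard Problems*, D. Hochbaum, Ed. PWS Publishing, 1996.

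[5] X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin, and X. Zhang, "Faster mixing of the Jerrum–Sinclair chain," arXiv:2504.02740, 2025.

[6] X. Chen, Z. Chen, and X. Zhang, "Degree-free spectral independence for log-concave Holant measures," arXiv:2609.18835, 2026.

[7] T. Miao and Y. Yin, "Sampling matchings in near-linear time," arXiv:2609.21936, 2026.

[8] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller, "A simple proof of rapid mixing on random regular graphs beyond uniqueness," arXiv:2606.27545, 2026.

[9] X. Chen and K. Liu, "An FPRAS for counting common bases of two matroids," arXiv:2610.06724, 2026.

[10] O. Heilmann and E. Lieb, "Theory of monomer-dimer systems," *Communications in Mathematical Physics*, vol. 25, pp. 190–232, 1972.

[11] M. Bayati, D. Gamarnik, D. Katz, C. Nair, and P. Tetali, "Simple deterministic approximation algorithms for counting matchings," in *Proc. 39th ACM Symposium on Theory of Computing*, 2007.

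[12] M. Jerrum, J.-B. Son, P. Tetali, and E. Vigoda, "Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains," *Annals of Applied Probability*, vol. 14, pp. 1741–1765, 2004.

[13] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *Annals of Applied Probability*, vol. 1, pp. 36–61, 1991.

[14] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs*. Wiley, 2000.

[15] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, pp. 1269–1283, 1990.
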